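\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cD}{\mathcal D}
\newcommand{\cM}{\mathcal M}
\newcommand{\cK}{\mathcal K}
\newcommand{\bOm}{\bm\Omega}
\newcommand{\HS}{\mathrm{HS}}

\title{Unordered Levels: Information Bounds for Wavelet Logscale Estimation of the Hurst Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A logscale diagram reduces each level of a wavelet transform to an ordinate, such as a log-energy, a log-median or the LEAF ordinate. All of these ignore the order of the coefficients within a level. We ask how much information about the Hurst exponent $H$ of sampled fractional Brownian motion, with unknown scale, survives the loss of order. The transform is decimated and orthonormal, with a fixed finite filter that has more than $H+\frac12$ vanishing moments. For the interior coefficients at any fixed finite set of levels, we prove that the unordered coefficients carry asymptotically no more Fisher information than the level energies. When this information is positive, optimally weighted log-energy is locally asymptotically minimax among all estimators built from such ordinates, smooth or not, even though the coefficients are correlated.

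No choice of wavelet recovers the efficiency of the likelihood. For every $H$ we find the exact supremum, over wavelets, of the information left when only the finest level loses its order, and show that it is strictly below the full information. At $H=\frac12$, numerical evaluation of our bounds places the best efficiency of a logscale diagram between about $0.87$ and $0.94$. For transforms of the increments at $H=\frac12$ and finitely many levels, we determine the best efficiency exactly; it is about $0.96$. Decimation matters: two unordered levels of the nondecimated Haar transform form a sufficient statistic.
\end{abstract}

%======================================================================
\section{Introduction}
%======================================================================

The Hurst exponent $H$ of fractional Brownian motion (fBm) is commonly estimated by summarizing each level of a wavelet transform in one number and regressing these ordinates on the level. The usual ordinate is the logarithm of the mean energy \citep{VeitchAbry1999}. \citet{LV2026} introduced the Log-Energy with Adaptive Floor (LEAF) family of ordinates, which includes the average-log and log-median ordinates, and removed most of the finite-sample bias by calibration under fBm. Their results raise two questions about how much more can be gained.

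The first concerns the ordinate. Their Proposition~2 shows that log-energy is efficient among regular asymptotically linear ordinates at one level with independent Gaussian coefficients. They point out that this covers neither the correlated coefficients of fBm nor estimators that combine levels, and at $H=0.9$ they observe a small advantage for LEAF. For averages of a fixed function of the coefficients, variances can be compared through the Hermite expansion of \citet{BreuerMajor1983}. In this way \citet{Coeurjolly2001} showed that the second moment is the best absolute moment for discrete variations. Such comparisons need a first-order expansion of the statistic, so they do not give an information bound. The difference is real. A sorted level consists of order $N$ real numbers, and we show that in a nondecimated transform the sorted levels can retain all the information in the path.

The second question concerns the wavelet. For $N=1024$, the db2 filter and levels $2$ to $7$, \citet{LV2026} report mean squared errors $2.6$ to $5.1$ times those of maximum likelihood, and they attribute the gap to the logscale summary. Asymptotic variances for a given wavelet are well understood \citep{MRT2007}, and \citet{Fay2009} compare them with those of Fourier methods. Optimization over all orthonormal filter banks has been studied for convex functions of the subband variances \citep{AV2001}, but the variance of an estimator of $H$ also depends on the correlations within and between levels. We know of no earlier bound that holds for all wavelets and all ordinates.

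We treat both questions by computing the Fisher information in the levels after their order has been discarded.

\subsection{Contributions}

Our first result is a general theorem on Gaussian vectors (Theorem~\ref{thm:order}). Suppose that the covariance is well conditioned and that the coordinates fall into a few large classes, with a common variance in each class. Then sorting each class erases, to first order, all information about a bounded perturbation of the covariance that preserves the total variance of each class. No mixing rate or Markov property is assumed. The proof exchanges two coordinates, in the spirit of the exchangeable pairs of \citet{Stein1986}, and then applies the $L^2$ bound for the Gaussian divergence \citep{Nualart2006}. The conclusion is akin to the Boltzmann--Gibbs principle for conservative particle systems \citep{KipnisLandim1999}.

The second result settles the question of the ordinate, for interior coefficients, a fixed filter and a fixed finite set of levels. The score of the unordered levels is asymptotically a linear combination of the level energies (Theorem~\ref{thm:levels}). This gives the exact local minimax risk over all estimators based on the unordered levels, and log-energy attains it (Corollary~\ref{cor:minimax}).

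The third result is a ceiling for all orthonormal wavelets with more than $H+\frac12$ vanishing moments (Theorem~\ref{thm:ceiling}). It allows any number of levels and any use of the coefficients above the finest level, and it is sharp for that class of procedures. The ceiling is strictly below full efficiency for every $H\in(0,1)$.

The fourth group of results shows what can be attained. We compute the limit for long Daubechies filters (Proposition~\ref{prop:long}), prove that this choice is optimal for transforms of the increments at $H=\frac12$ (Theorem~\ref{thm:white}), and show that the loss can vanish without decimation (Proposition~\ref{prop:nondec}).

Section~\ref{sec:setup} sets up the model. Section~\ref{sec:ord} deals with the ordinate and Section~\ref{sec:wav} with the wavelet, and Section~\ref{sec:disc} discusses the consequences. The longer proofs are collected in the Appendix.

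%======================================================================
\section{Setting and the unordered levels}
\label{sec:setup}
%======================================================================

We describe the model and the transform, and then define the information in a statistic.

\subsection{Sampled fBm and its wavelet coefficients}

We observe $Y_t=\sigma B_H(t)$ for $t=1,\dots,N$, with $Y_0=0$ and unknown $\theta=(H,\log\sigma^2)$. Write $\av\varphi=(2\pi)^{-1}\int_{-\pi}^\pi\varphi(\xi)\,d\xi$ and $\hat c(\xi)=\sum_tc_te^{-it\xi}$. If $c$ is finitely supported and sums to zero, then $\Var\sum_tc_tY_t=\av{|\hat c|^2f}$, where
$$
f(\xi)=\sigma^2\,\Gamma(2H+1)\sin(\pi H)\sum_{l\in\mathbb Z}|\xi+2\pi l|^{-2H-1}.
$$
Put $s=\partial_H\log f$. Both $f$ and $s$ are even, and real-analytic on $(0,2\pi)$. Near zero, $f\asymp|\xi|^{-2H-1}$ and $s=-2\log|\xi|+O(1)$. Since $\inf f>0$, the covariance matrix of $(Y_1,\dots,Y_N)$ is at least $(\inf f)I$.

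A wavelet is specified by a finite real low-pass filter $h$ such that $\omega=|\hat h|^2/2$ satisfies $\omega(\xi)+\omega(\xi+\pi)=1$. Its conjugate high-pass filter $g$ has the same support and $|\hat g|^2=2(1-\omega)$. We call the wavelet \emph{admissible} if $g$ has more than $H+\frac12$ vanishing moments. Two always suffice, and the Haar filter is admissible for $H<\frac12$. The filter of level $j\ge1$ has transfer function
$$
\Psi_j(\xi)=\hat g(2^{j-1}\xi)\prod_{i=0}^{j-2}\hat h(2^i\xi),
\qquad\text{and we put}\quad p_j=2^{-j}|\Psi_j|^2 .
$$
The coefficient $d_{j,k}$ is the inner product of $Y$ with this filter shifted by $2^jk$. The shifted filters are orthonormal, and admissibility makes $p_jf(1+|s|)$ bounded. A coefficient is \emph{interior} if its filter lies in the sample and stays at least the length of $h$ away from both ends. Level $j$ has $n_j=2^{-j}N+O(1)$ interior coefficients, all with the same variance.

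\begin{definition}[Unordered level]
The unordered level $U_j$ is the multiset of the interior coefficients at level $j$. Its energy is $E_j=\sum_kd_{j,k}^2$. For a finite set $\cJ$ of levels, $U_\cJ=(U_j)_{j\in\cJ}$.
\end{definition}

The LEAF ordinates, with mean or median pilot and any floor, are functions of $U_j$. So are quantiles, trimmed means and M-estimators of scale. These may be tuned using all of $U_\cJ$.

\subsection{Information in a statistic}

Let $S_\nu$ be the score of the sample in the direction $(1,-\nu)$ of the parameter space. The score of a statistic $T$ is $\E(S_\nu\mid T)$.

\begin{definition}[Information and local risk]
The information about $H$ per observation in $T$, when the limit exists, and the local minimax risk are
\begin{align*}
i(T)&=\lim_{N\to\infty}\frac1N\min_\nu\Var\E(S_\nu\mid T),\\
\mathcal R(T)&=\lim_{\rho\downarrow0}\ \liminf_{N\to\infty}\ \inf_{\widehat H}\ \sup_{|\theta'-\theta|\le\rho}N\,\E_{\theta'}\{\widehat H(T)-H'\}^2 .
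\end{align*}
\end{definition}

The whole sample has information $I_0(H)=\frac12\av{(s-\av s)^2}$ \citep{Cohen2013}. We call $i(T)/I_0(H)$ the efficiency of $T$.

%======================================================================
\section{Optimality of log-energy}
\label{sec:ord}
%======================================================================

We first state the theorem on Gaussian vectors, and then apply it to wavelet coefficients.

\subsection{Sorting a Gaussian vector}

Let $x\sim N(0,\Sigma)$ in $\mathbb R^n$ and $Q=\Sigma^{-1}$. For a symmetric matrix $C$ put
$$
T_C=x^\top QCQx-\tr(QC).
$$
This is twice the score for a perturbation of $\Sigma$ in the direction $C$, and $\Var T_C=2\tr(QCQC)$. Let $\cD_1,\cD_2,\dots$ be disjoint classes of coordinates, with union $D$. Let $\cM$ be the $\sigma$-field generated by the multiset of values in each class and by all coordinates outside $D$.

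\begin{theorem}[Loss of order]
\label{thm:order}
For every $\kappa\ge1$ there is a sequence $\varepsilon_\kappa(n)\to0$ with the following property. Suppose that
\begin{enumerate}
\item[(i)] $Q\le\kappa I$ and $\Sigma_{DD}\le\kappa I$;
\item[(ii)] each class has at least $n/\kappa$ elements, and $\Sigma_{aa}$ is constant on each class;
\item[(iii)] $\|C\|_{\mathrm{op}}\le\kappa$, $C_{ab}=0$ when $a,b\notin D$, and $\sum_{a\in\cD_j}C_{aa}=0$ for every $j$.
\end{enumerate}
Then $\|\E(T_C\mid\cM)\|_2\le\varepsilon_\kappa(n)\sqrt n$.
\end{theorem}

The variance of $T_C$ is typically of order $n$, so sorting removes almost all of it. The common variance in (ii) cannot be dropped. With independent coordinates of two different variances in one class, the histogram estimates each variance separately.

\subsection{Information in the unordered levels}

Define a vector $\bm b_\nu$ and a symmetric matrix $\bOm$, indexed by $\cJ$, by
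\begin{equation}
\label{eq:omega}
b_{\nu,j}=\av{p_jf(s-\nu)},
\qquad
\Omega_{ij}=2^{1-j}\Big\langle\Big|2^{-i}\sum_{r=0}^{2^i-1}(\Psi_i\overline{\Psi_j}f)\Big(\cdot+\frac{2\pi r}{2^i}\Big)\Big|^2\Big\rangle
\quad(i\le j).
\end{equation}

\begin{theorem}[The energies exhaust the information]
\label{thm:levels}
Fix $H\in(0,1)$, an admissible wavelet $h$ and a finite set $\cJ$. For every $\nu$ there are bounded deterministic weights $c_{N,j}$ such that
$$
\Big\|\E(S_\nu\mid U_\cJ)-\sum_{j\in\cJ}c_{N,j}(E_j-\E E_j)\Big\|_2=o(\sqrt N).
$$
Moreover $N^{-1}\Var\E(S_\nu\mid U_\cJ)\to\bm b_\nu^\top\bOm^{-1}\bm b_\nu$, and therefore
$$
i(U_\cJ)=I(h,\cJ):=\min_\nu\ \bm b_\nu^\top\bOm^{-1}\bm b_\nu .
$$
\end{theorem}

\begin{proof}
Let $x$ collect the interior coefficients at the levels in $\cJ$. Let $\Sigma$ be its covariance and $\dot\Sigma$ the derivative of $\Sigma$ in the direction $(1,-\nu)$. Orthonormality gives $\Sigma\ge(\inf f)I$. The matrices $\Sigma$ and $\dot\Sigma$ have bounded norms because the functions $p_jf(1+|s|)$ are bounded.

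Let $P_j$ be the coordinate projection onto level $j$. The energies have mean derivatives $b_{N,j}=\tr(P_j\dot\Sigma)$ and covariances $\Omega_{N,ij}=2\tr(P_i\Sigma P_j\Sigma)$. We have $\bm b_N/N\to\bm b_\nu$ and, by Parseval's identity, $\bOm_N/N\to\bOm$. Since $\bOm_N\ge2(\inf f)^2\operatorname{diag}(n_j)$, the vector $\bm c_N=\bOm_N^{-1}\bm b_N$ is bounded. Put
$$
C=\tfrac12\dot\Sigma-\sum_jc_{N,j}\Sigma P_j\Sigma .
$$
Then $C$ has bounded norm and $\tr(P_jC)=\frac12(\bm b_N-\bOm_N\bm c_N)_j=0$. Also
$$
\E(S_\nu\mid x)=\tfrac12T_{\dot\Sigma}=\sum_jc_{N,j}(E_j-\E E_j)+T_C .
$$
Apply Theorem~\ref{thm:order} with the levels as classes. The sum of energies has variance $\bm b_N^\top\bOm_N^{-1}\bm b_N$, which gives the limit.
\end{proof}

\begin{corollary}[Exact local minimax risk]
\label{cor:minimax}
In the setting of Theorem~\ref{thm:levels}, if $I(h,\cJ)>0$, then $\mathcal R(U_\cJ)=1/I(h,\cJ)$. This value is attained by calibrating a linear contrast of the log-energies.
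\end{corollary}

\begin{remark}[The optimal contrast]
\label{rem:contrast}
Let $\mu_j(H)=\log\av{|\Psi_j|^2f}$ at $\sigma=1$, and let $V_{ij}=\Omega_{ij}/(\av{p_if}\av{p_jf})$. The optimal contrast is the generalized least squares slope, with covariance $V$, of the log-energies on $\bm\mu'(H)$. The estimating equation of \citet{LV2026} uses the slope on the level index instead. The two contrasts are proportional exactly when $\mu_j'(H)$ is affine in $j$. Otherwise, replacing the level index by $\bm\mu'$ lowers the asymptotic variance, and no change of ordinate can lower it further.
\end{remark}

%======================================================================
\section{Limits over all orthonormal wavelets}
\label{sec:wav}
%======================================================================

We now vary the wavelet. We give an upper bound on the information, a lower bound from long filters, and one case in which the optimum is known exactly.

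\subsection{The cost of the finest level}

Let $T_1$ consist of $U_1$ and of the projection of $Y$ onto the orthogonal complement of the interior level-$1$ filters. The first-stage approximation coefficients are functions of this projection. So are the remaining level-$1$ coefficients, under periodic or symmetric extension. Every logscale diagram whose finest ordinate ignores order is therefore a function of $T_1$, however many levels it uses.

For real $\nu$ and $c$ put $r=s-\nu-cf$ and
$$
\Phi(\nu,c)=\av{(s-\nu)^2}-\tfrac12\big\langle\min\{r^2,\ r(\cdot+\pi)^2\}\big\rangle,
\qquad
I_1(H)=\tfrac12\sup_c\inf_\nu\Phi(\nu,c).
$$

\begin{theorem}[Sharp ceiling for the finest level]
\label{thm:ceiling}
Let $H\in(0,1)$. For every admissible wavelet $i(T_1)$ exists, and
$$
\sup_{h\ \mathrm{admissible}}i(T_1)=I_1(H)<I_0(H).
$$
For every admissible wavelet, $\mathcal R(T_1)\ge1/I_1(H)$.
\end{theorem}

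The formula has a simple source. The efficient quadratic form weights frequency $\xi$ by $(s-\nu)/f$. By Theorem~\ref{thm:order}, the unordered finest level can supply only one constant weight $c$, on a subspace that has half the dimension. The best wavelet assigns to this subspace whichever of $\xi$ and $\xi+\pi$ the constant fits better. That mixing the two frequencies cannot help is a two-dimensional instance of the theorem of \citet{EckartYoung1936}.

\subsection{Long filters}

The Daubechies filter $h_L$ with $L$ vanishing moments has $\omega(\xi)=D_L(\cos\xi)$, where
$$
D_L(x)=\int_{-1}^x(1-t^2)^{L-1}dt\Big/\int_{-1}^1(1-t^2)^{L-1}dt
$$
\citep{Daubechies1992}. For $0<x\le1$, $D_L(x)$ increases to $1$ with $L$, and $D_L(-x)=1-D_L(x)$. Let $\bm1_j$ be the indicator of the octave $2^{-j}\pi<|\xi|\le2^{1-j}\pi$.

\begin{proposition}[Limit of the Daubechies family]
\label{prop:long}
For every $H\in(0,1)$ and every finite $\cJ$,
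$$
\lim_{L\to\infty}I(h_L,\cJ)=\frac12\min_\nu\sum_{j\in\cJ}\frac{\av{\bm1_jf(s-\nu)}^2}{\av{\bm1_jf^2}} .
$$
\end{proposition}

\begin{proof}
We have $p_j\to\bm1_j$ almost everywhere. Near zero, $p_j\le1-D_2(\cos2^{j-1}\xi)=O(\xi^4)$ for all $L\ge2$. Dominated convergence in \eqref{eq:omega} gives $b_{\nu,j}\to\av{\bm1_jf(s-\nu)}$ and $\bOm\to\operatorname{diag}(2\av{\bm1_jf^2})$.
\end{proof}

At $H=\frac12$ we have $f=\sigma^2/\{4\sin^2(\xi/2)\}$. Differentiating the autocovariances of the increments gives
\begin{equation}
\label{eq:s}
s(\xi)=2\sum_{k\ge1}\rho_k\cos k\xi,
\qquad
\rho_k=(k+1)\log(k+1)-2k\log k+(k-1)\log(k-1),
\end{equation}
with $0\log0=0$. Elementary quadrature gives $I_0\approx2.60$ and $I_1/I_0\approx0.94$. With all levels included, the limit in Proposition~\ref{prop:long} is about $0.87\,I_0$. These rounded values illustrate the formulas, and no proof depends on them.

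\subsection{An exact optimum for the increments}

The transform is often applied to the increments $X_t=Y_t-Y_{t-1}$. At $H=\frac12$ the coefficients are then exactly independent. Theorem~\ref{thm:levels} and its proof hold with $f$ replaced by $\sigma^2$ and with the same $s$, and one vanishing moment is enough.

\begin{theorem}[Best wavelet and ordinate at $H=\frac12$]
\label{thm:white}
Let $H=\frac12$ and apply the transform to the increments. Over all finite orthonormal filters with a vanishing moment and all finite $\cJ$,
$$
\sup_{h,\cJ}\ i(U_\cJ)=\frac12\sum_{j\ge1}2^j\av{\bm1_js}^2 .
$$
The supremum is approached by $h=h_L$ and $\cJ=\{1,\dots,J\}$, as $L\to\infty$ and then $J\to\infty$.
\end{theorem}

Numerically, the corresponding efficiency is about $0.96$.

\subsection{The role of decimation}

Up to constant factors, the first two levels of the nondecimated Haar transform of $Y$ are $X_t$ for $1\le t\le N$, and $X_{t-1}+2X_t+X_{t+1}$ for $1<t<N$.

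\begin{proposition}[No loss without decimation]
\label{prop:nondec}
For $N\ge3$, the two multisets formed by these levels are jointly sufficient for $\theta$.
\end{proposition}

\begin{proof}
The vector $X$ has a density. Almost surely, then, its entries are distinct, and a value $X_a+2X_b+X_c$ with distinct $a,b,c$ determines $b$ and $\{a,c\}$. The second multiset thus shows which members of the first are neighbors in time. This determines $X$ up to reversal, and the likelihood is invariant under reversal.
\end{proof}

The reconstruction relies on exact linear relations between the levels and is of no practical use. It shows that invariance under permutations does not by itself limit the information. The lower bound on $\Sigma$ in Theorem~\ref{thm:order} excludes such relations.

%======================================================================
\section{Discussion}
\label{sec:disc}
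%======================================================================

For clean fBm, a fixed decimated orthonormal wavelet and fixed levels, the search for a more efficient ordinate is closed to first order. An advantage of LEAF over log-energy, such as the one reported at $H=0.9$, cannot persist for interior coefficients once log-energy is weighted as in Remark~\ref{rem:contrast}. The case for robust ordinates rests on their behavior under contamination.

The choice of wavelet and levels leaves much more room. At $H=\frac12$, the simulations of \citet{LV2026} show a mean squared error about $4.5$ times that of maximum likelihood. Our numerical values put the smallest asymptotic ratio for a logscale diagram of the path between about $1.06$ and $1.15$. Some loss is thus unavoidable, but in large samples it is far smaller than the loss of that design. When fBm is trusted at the sampling scale, the results favor keeping the finest level and using a long filter. Long filters have their own costs: they leave fewer interior coefficients and spread each outlier over more of them.

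We have not determined the exact supremum of $I(h,\cJ)$ for transforms of the path. Proposition~\ref{prop:long} and Theorem~\ref{thm:ceiling} only bracket it. All our limits keep the filter fixed as $N$ grows, and Theorem~\ref{thm:levels} also keeps the levels fixed. A quantitative form of Theorem~\ref{thm:order} would be needed to let them grow.

\appendix

\section{Proofs}

\paragraph{Proof of Theorem~\ref{thm:order}.}
All constants may depend on $\kappa$. Let $p$ be the density of $x$ and $y=Qx$. For a smooth matrix-valued function $U(x)$ define
$$
\delta^2U=\frac1p\sum_{a,b}\partial_a\partial_b(U_{ab}\,p).
$$
This depends only on the symmetric part of $U$, and $\delta^2C=T_C$.

\emph{Step 1: a bound for $\delta^2$.} Let $F_q$ be the component of $F$ in the $q$th Wiener chaos, and put $\|F\|_{(k)}^2=\sum_q(1+q)^k\|F_q\|_2^2$. Up to constants that do not depend on $n$, this is the sum of the squared $L^2$ norms of the derivatives of orders $0$ to $k$ in the standardized variable $Q^{1/2}x$. In that variable, $\delta^2U$ is the double divergence of $Q^{1/2}UQ^{1/2}$. The divergence maps chaos $q$ to chaos $q+1$ with norm at most $\sqrt{q+1}$. Hence
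\begin{equation}
\label{eq:div}
\|\delta^2U\|_2^2\le2\kappa^2\|U\|_{(2)}^2,
\qquad\text{where}\quad
\|U\|_{(2)}^2=\sum_{a,b}\|U_{ab}\|_{(2)}^2 .
\end{equation}

\emph{Step 2: truncation.} Let $P_D$ be the coordinate projection onto $D$. By (iii), $C$ is the symmetric part of $C'=P_DC(2I-P_D)$. The matrix $C'$ has norm at most $2\kappa$, agrees with $C$ on $D\times D$, and has zero rows outside $D$. Let $v_a^\top$ be its row $a$. There are at most $\kappa$ classes. It is therefore enough to fix one class $\cD$, of size $m$, and to show that
$$
\E\Big\{W\sum_{a\in\cD}\delta^2(e_av_a^\top)\Big\}=o(\sqrt n)
$$
uniformly over $\cM$-measurable $W$ with $\|W\|_2\le1$. From here on the indices $a,a',u$ range over $\cD$.

Let $\chi$ be smooth with values in $[0,1]$, equal to $1$ on $[-K,K]$ and to $0$ outside $[-K-1,K+1]$, with derivatives bounded independently of $K$. Put $\chi_{au}=\chi(x_a)\chi(x_u)$. The variances of $x_a$ and $x_u$ are at most $\kappa$, so $\|1-\chi_{au}\|_{(2)}\le\eta(K)$ with $\eta(K)\to0$ as $K\to\infty$. By \eqref{eq:div}, replacing $\sum_ae_av_a^\top$ with
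$$
U^0=\frac1m\sum_{a,u}\chi_{au}\,e_av_a^\top
$$
causes an error $O\{\eta(K)\sqrt n\}$. It remains to prove that $\E(W\delta^2U^0)=o(\sqrt n)$ for fixed $K$.

\emph{Step 3: exchange of coordinates.} Let $\tau$ exchange the coordinates $a$ and $u$, and put $G_{au}=\chi_{au}\,(p\circ\tau)/p$. Explicitly,
$$
G_{au}=\chi_{au}\exp\big\{-(x_u-x_a)(y_a-y_u)-\tfrac12(x_u-x_a)^2(Q_{aa}+Q_{uu}-2Q_{au})\big\}.
$$
This is a function of four Gaussian variables with variances at most $\kappa$. Its derivatives of order at most $4$ are bounded by $C_K\exp\{C_K(|y_a|+|y_u|)\}$. Thus $\|G_{au}\|_{(4)}=O_K(1)$.

Both $W$ and $\chi_{au}$ are invariant under $\tau$. The change of variables $x\mapsto\tau x$ gives
$$
\E\{W\delta^2(\chi_{au}e_av_a^\top)\}=\E\big[W\delta^2\{G_{au}e_u(\tau v_a)^\top\}\big],
\qquad
\tau v_a=v_a+(C_{au}-C_{aa})(e_a-e_u).
$$
No derivative of $W$ is involved. Summing, we may replace $U^0$ with $U^1+U^2+U^3+U^4$, where
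\begin{align*}
U^1&=\Big(\frac1m\sum_{a,u}G_{au}e_ue_a^\top\Big)C', &
U^2&=\frac1m\sum_{a,u}(C_{au}-C_{aa})G_{au}e_ue_a^\top,\\
U^3&=-\sum_u\Big(\frac1m\sum_aC_{au}G_{au}\Big)e_ue_u^\top, &
U^4&=\sum_uV_ue_ue_u^\top,\quad V_u=\frac1m\sum_aC_{aa}G_{au}.
\end{align*}
The matrix $U^2$ and the first factor of $U^1$ have $m^2$ entries, each of norm $O_K(1/m)$. Since $\sum_a|C_{au}|\le\kappa\sqrt m$, each of the $m$ entries of $U^3$ has norm $O_K(m^{-1/2})$. So $\|U^1+U^2+U^3\|_{(2)}=O_K(1)$. For the last term, the Cauchy--Schwarz inequality gives
$$
\|V_u\|_{(2)}^2\le\|V_u\|_2\|V_u\|_{(4)}=O_K(\|V_u\|_2).
$$
By \eqref{eq:div}, it now suffices to show that $\max_u\|V_u\|_2\to0$.

\emph{Step 4: the diagonal term.} We have
$$
\E V_u^2=m^{-2}\sum_{a,a'}C_{aa}C_{a'a'}\E(G_{au}G_{a'u}).
$$
The covariance matrix of $(x,y)$ has diagonal blocks $\Sigma$ and $Q$ and off-diagonal blocks $I$. For distinct $a,a',u$, the expectation $\E(G_{au}G_{a'u})$ is therefore a function of the entries of $\Sigma$ and $Q$ on $\{a,a',u\}$. This function is continuous on the compact set of entries that are bounded by $\kappa$ and give a positive semidefinite covariance, so it is uniformly continuous there.

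The rows of $\Sigma_{DD}$ and of $Q$ have Euclidean norm at most $\kappa$. Given $\epsilon>0$ and $u$, for all but $O(m/\epsilon^2)$ pairs $(a,a')$ the three indices are distinct and the off-diagonal entries are at most $\epsilon$ in absolute value. We may therefore set these entries to zero, at a total cost $o_K(1)$ that is uniform in $u$.

The three pairs $(x_a,y_a)$, $(x_{a'},y_{a'})$ and $(x_u,y_u)$ are then independent. Put $\mu_a=x_a-y_a/Q_{aa}$, and let $\phi_a$ be the $N(0,1/Q_{aa})$ density. Given $\mu_a$, the variable $x_a$ has density $\phi_a(\cdot-\mu_a)$, and
$$
G_{au}=\chi_{au}\,\frac{\phi_a(x_u-\mu_a)\,\phi_u(x_a-\mu_u)}{\phi_a(x_a-\mu_a)\,\phi_u(x_u-\mu_u)} .
$$
Integrating first over $x_a$ and then over $\mu_a$ gives
$$
\E(G_{au}\mid x_u,y_u)=\frac{\chi(x_u)\,\pi_a(x_u)}{\phi_u(x_u-\mu_u)}\int\chi(t)\,\phi_u(t-\mu_u)\,dt,
$$
where $\pi_a$ is the marginal density of $x_a$. By (ii), $\pi_a$ does not depend on $a$. Hence the decoupled value of $\E(G_{au}G_{a'u})$ does not depend on $a$ or $a'$, and its contribution vanishes because $\sum_aC_{aa}=0$. This proves $\max_u\|V_u\|_2\to0$. Letting $n\to\infty$ and then $K\to\infty$ completes the proof. \qed

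\paragraph{Proof of Corollary~\ref{cor:minimax}.}
We use the van Trees inequality \citep{GillLevit1995}. For a regular one-parameter family and a smooth compactly supported prior $\lambda$ with finite Fisher information $\mathcal I(\lambda)$, it states that the Bayes squared-error risk is at least $1/\{\int\mathcal I(t)\lambda(t)\,dt+\mathcal I(\lambda)\}$, where $\mathcal I(t)$ is the information in the data. Apply it to $U_\cJ$ along $\theta+t(1,-\nu)$, with the minimizing $\nu$ and a prior supported near $t=0$. The information divided by $N$ is locally bounded, because $\Sigma^{-1}$ and $\dot\Sigma$ are. By Theorem~\ref{thm:levels} it converges to a limit that is continuous in $t$. Dominated convergence, followed by shrinking the prior, gives $\mathcal R(U_\cJ)\ge1/I(h,\cJ)$.

For the converse, use the notation of Remark~\ref{rem:contrast}. Let $\bm w$ minimize $\bm w^\top V\bm w$ subject to $\sum_jw_j=0$ and $\bm w^\top\bm\mu'(H)=1$. Since $b_{\nu,j}=\av{p_jf}\{\mu_j'(H)-\nu\}$, the minimum is $1/I(h,\cJ)$. Let $Z_j=\log(E_j/n_j)$. The ratio $E_j/\E E_j$ has fourth central moment $O(N^{-2})$, and it has bounded negative moments because it dominates a constant multiple of $\chi^2_{n_j}/n_j$. The delta method therefore holds in $L^2$, and
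$$
N\,\E_{\theta'}\big[\bm w^\top\{\bm Z-\bm\mu(H')\}\big]^2\to\bm w^\top V(H')\bm w
$$
locally uniformly in $\theta'$. Solve $\bm w^\top\bm\mu(\widehat H)=\bm w^\top\bm Z$ on $[H-\rho,H+\rho]$, taking the appropriate endpoint if there is no root. The inverse map has Lipschitz constant $1+o(1)$ as $\rho\to0$, which gives the upper bound. \qed

\paragraph{Proof of Theorem~\ref{thm:ceiling}.}
\emph{Step 1: symbols.} A real symmetric operator that commutes with shifts by two acts on the pair of frequencies $(\xi,\xi+\pi)$ through a Hermitian $2\times2$ matrix $A(\xi)$. Here $A(-\xi)=\overline{A(\xi)}$, and $A(\xi+\pi)$ is $A(\xi)$ with the two indices exchanged. Let $\cK$ be the real Hilbert space of such matrix functions, with inner product $(A,B)=\frac12\av{\tr AB}$. We identify an even scalar function $\varphi$ with $\operatorname{diag}\{\varphi(\xi),\varphi(\xi+\pi)\}$, so that $\|\varphi\|^2=\av{\varphi^2}$.

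The vectors
$$
w=2^{-1/2}\big(\hat g(\xi),\hat g(\xi+\pi)\big)^\top,
\qquad
v=2^{-1/2}\big(\hat h(\xi),\hat h(\xi+\pi)\big)^\top
$$
are orthonormal. Let $z$ and $z_\perp$ be the unit vectors along $f^{1/2}v$ and $f^{-1/2}w$. They are also orthonormal. Define an orthogonal projection on $\cK$ by
$$
\Pi A=A-(z^*Az)\,zz^* .
$$
Put $B_0=f^{1/2}ww^*f^{1/2}$, which is bounded by admissibility. Because $f=B_0+f^{1/2}vv^*f^{1/2}$, the pointwise formula gives $\Pi f=\Pi B_0$. Define
$$
\Phi_h(\nu,c)=\|s-\nu\|^2-\|\Pi(s-\nu-cf)\|^2 .
$$
Then $\max_c\Phi_h(\nu,c)$ is the squared norm of the projection of $s-\nu$ onto
$$
\cK_1=\ker\Pi\oplus\operatorname{span}(\Pi B_0).
$$
Steps 2 and 3 will show that
\begin{equation}
\label{eq:T1}
N^{-1}\Var\E(S_\nu\mid T_1)\to\tfrac12\max_c\Phi_h(\nu,c).
\end{equation}

\emph{Step 2: a trace bound.} Identify a contrast $\sum_{t=0}^Nc_tY_t$ with $\hat cf^{1/2}\in L^2$. These functions span the same space as
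$$
\varphi_t=e^{-it\xi}(1-e^{i\xi})f^{1/2},\qquad 1\le t\le N .
$$
Let $P$ be the orthogonal projection onto this space. The Gram matrix of the $\varphi_t$ is the Toeplitz matrix $\mathsf T(f_X)$, where $f_X=|1-e^{i\xi}|^2f\asymp|\xi|^{1-2H}$. We claim that if $A\in\cK$ differs from $s$ by a bounded function, then
\begin{equation}
\label{eq:trace}
\limsup_NN^{-1}\|PAP\|_\HS^2\le\|A\|^2 .
\end{equation}

Let $\mathsf G$ be the Gram matrix of the $A\varphi_t$. The Cauchy--Schwarz inequality gives $\mathsf T(f_X)^{-1}\le\mathsf T(1/f_X)$, so
$$
\|PAP\|_\HS^2\le\|AP\|_\HS^2=\tr\{\mathsf T(f_X)^{-1}\mathsf G\}\le\tr\{\mathsf T(1/f_X)\mathsf G\}.
$$
Direct expansion shows that $\mathsf G$ is $\mathsf T\{f_X(A^2)_{11}\}$ plus a matrix with entries $(-1)^t\epsilon_{t-t'}$. Here the $\epsilon_k$ are Fourier coefficients of an integrable function, so they tend to zero. The signs alternate along each diagonal, and this second matrix contributes $o(N)$ to the trace.

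The first matrix contributes $N\av{f_X(A^2)_{11}\,F_N}$, where $F_N$ is the Fej\'er mean of $1/f_X$. There are finite conjugate exponents $p,q$ with $1/f_X\in L^q$ and $f_X(1+s^2)\in L^p$. Since $F_N\to1/f_X$ in $L^q$, the average tends to $\av{(A^2)_{11}}=\|A\|^2$. This proves \eqref{eq:trace}. For $A=s-\nu$, the same estimate shows that $N^{-1}\Var S_\nu$ is bounded locally uniformly in $\theta$.

\emph{Step 3: the information for a given wavelet.} Let $g_k$ and $h_k$ be the filters shifted by $2k$. For finitely supported real sequences $\alpha$ and $\beta$, with $\alpha$ even, put
$$
C=\sum_{k,l}\big\{\alpha_{k-l}\,g_kg_l^\top+\beta_{k-l}(g_kh_l^\top+h_lg_k^\top)\big\},
$$
where $k$ and $l$ range over the interior positions. The corresponding operator on the whole line has symbol
$$
\widehat C=\hat\alpha(2\xi)ww^*+\hat\beta(2\xi)wv^*+\overline{\hat\beta(2\xi)}\,vw^* .
$$
Let $R=f^{-1/2}\widehat Cf^{-1/2}$, which is bounded.

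We first show that the $R$ with $\alpha_0=0$ are dense in $\cK_1^\perp$. Each $R$ lies in the range of $\Pi$, because $v^*\widehat Cv=0$. If $A\in\cK$ is orthogonal to every $R$, uniqueness of Fourier coefficients gives $f^{-1/2}Af^{-1/2}w=0$. Then $Az_\perp=0$, and so $\Pi A=0$. The $R$ are thus dense in the range of $\Pi$. Finally $(R,\Pi B_0)=\alpha_0/2$, and a dense subspace meets a closed hyperplane in a dense subset of that hyperplane.

Let $\alpha_0=0$. Apply Theorem~\ref{thm:order} to $Y$, written in an orthonormal basis that contains the interior $g_k$, with these coordinates as the only class. It gives $\|\E(T_C\mid T_1)\|_2=o(\sqrt N)$. Hence
$$
\|\E(S_\nu\mid T_1)\|_2\le\|S_\nu-\tfrac12T_C\|_2+o(\sqrt N)=2^{-1/2}\|P(s-\nu-R)P\|_\HS+o(\sqrt N).
$$
In the last equality we restored the boundedly many terms of $C$ near the ends. They have bounded Hilbert--Schmidt norm after standardization, because $\inf f>0$. Using \eqref{eq:trace} and minimizing over $R$ gives the upper bound in \eqref{eq:T1}.

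For the lower bound, let $\zeta_k$ be the second differences of the interior approximation coefficients $h_k^\top Y$. For a finitely supported even sequence $\gamma$, the statistic
$$
F=cE_1+\sum_{k,l}\gamma_{k-l}\zeta_k\zeta_l
$$
is a function of $T_1$. It is a quadratic form in a stationary bivariate sequence with bounded spectral density. Parseval's identity gives $N^{-1}\Var F\to2\|B\|^2$ and $N^{-1}\Cov(F,S_\nu)\to(B,s-\nu)$, where
$$
B=cB_0+\hat\gamma(2\xi)\,|1-e^{2i\xi}|^4\,|f^{1/2}v|^2\,zz^* .
$$
The weight $|1-e^{2i\xi}|^4|f^{1/2}v|^2$ is bounded and positive almost everywhere, so these $B$ are dense in $\cK_1$. The inequality $\Var\E(S_\nu\mid T_1)\ge\Cov(F,S_\nu)^2/\Var F$ completes the proof of \eqref{eq:T1}.

\emph{Step 4: the uniform bound.} The quadratic function $\Phi_h$ is strictly concave in $c$. It is strictly convex in $\nu$, with leading coefficient $\frac12$. It has a saddle point, and
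$$
i(T_1)=\tfrac12\min_\nu\max_c\Phi_h=\tfrac12\max_c\min_\nu\Phi_h .
$$
For a diagonal matrix $A$,
$$
\tr(\Pi A)^2\ge|Az_\perp|^2\ge\min(A_{11}^2,A_{22}^2).
$$
Thus $\Phi_h\le\Phi$ and $i(T_1)\le I_1(H)$. The limit in \eqref{eq:T1} is continuous in $\theta$ by dominated convergence. With the local bound from Step 2, the van Trees argument of Corollary~\ref{cor:minimax} gives $\mathcal R(T_1)\ge1/I_1(H)$.

To see that the bound is strict, write $\Phi(\av s,c)=2I_0(H)-\ell(c)$. For every $\nu$ and $c$, the function $r$ is analytic on $(0,2\pi)$ and $|r|\to\infty$ at zero. Its zeros therefore form a null set, and $\ell(c)>0$. By Fatou's lemma, $\ell$ is lower semicontinuous and tends to infinity with $|c|$. So $\inf_c\ell(c)>0$ and $I_1(H)<I_0(H)$.

\emph{Step 5: sharpness.} Fix $c$. Call a set $O$ of frequencies \emph{ideal} if it is symmetric, avoids a neighborhood of zero, and contains exactly one of $\xi$ and $\xi+\pi$ for almost every $\xi$. For such a set put
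$$
\Phi_O(\nu,c)=\av{(s-\nu)^2}-\av{\bm1_Or^2}.
$$
This is quadratic in $\nu$ with leading coefficient $\frac12$, and $\Phi\ge\Phi_O$. Hence $\Phi(\cdot,c)$ has a minimizer $\nu^*$. At $\nu^*$ take $O=\{r^2<r(\cdot+\pi)^2\}$. Ties form a null set by analyticity, so $O$ is ideal. The functions $\Phi$ and $\Phi_O$ have the same value at $\nu^*$ and, by dominated convergence, the same derivative in $\nu$. It follows that $\min_\nu\Phi_O=\min_\nu\Phi$.

It remains to approximate $O$ by finite filters. Let $k_n$ be the Fej\'er means of $1-2\bm1_O$, and put
$$
q_n(\xi)=\cos^{2n+1}\xi+k_n(\xi)\sin^2\xi .
$$
This is an even trigonometric polynomial with $|q_n|\le1$, $q_n(0)=1$ and $q_n(\xi+\pi)=-q_n(\xi)$. The sets $O_n=\{q_n<0\}$ are ideal. For large $n$ they avoid a fixed neighborhood of zero, and their indicators converge to $\bm1_O$ almost everywhere. Hence $\Phi_{O_n}\to\Phi_O$.

By the Fej\'er--Riesz theorem, for $L\ge2$ the polynomial $\omega=D_L(q_n)$ belongs to a finite orthonormal filter $h$ with at least two vanishing moments. Fix $n$ and let $L\to\infty$. Then $1-\omega\to\bm1_{O_n}$ almost everywhere. Near zero, $1-\omega\le1-D_2(q_n)=O(\xi^4)$, so $B_0$ stays uniformly bounded. Dominated convergence gives $\Phi_h\to\Phi_{O_n}$. All these quadratics in $\nu$ have leading coefficient $\frac12$, so their minima converge too. Thus $\sup_hi(T_1)\ge\frac12\min_\nu\Phi(\nu,c)$ for every $c$. \qed

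\paragraph{Proof of Theorem~\ref{thm:white}.}
Take $\sigma=1$. Then $\bOm=\operatorname{diag}(2^{1-j})$ and $\av s=0$, and
$$
i(U_\cJ)=\frac12\min_\nu\sum_{j\in\cJ}2^j\av{p_j(s-\nu)}^2 .
$$
For the Daubechies filters $p_j\to\bm1_j$ boundedly, which proves that the stated value is approached. For the upper bound we put $\nu=0$ and enlarge $\cJ$ to $\{1,\dots,J\}$.

\emph{Step 1: $s$ is convex and decreasing on $(0,\pi)$.} In \eqref{eq:s}, $\rho_k=\sum_{l\ge1}k^{1-2l}/\{l(2l-1)\}$. Put $y=2\sin(\xi/2)$. Summing the terms $l=1,2$ explicitly and bounding the others gives
$$
s''(\xi)\ge\frac2{y^2}+\frac13\log y-2\zeta(3)\Big(2\log2-\frac76\Big).
$$
The sum of the first two terms decreases on $(0,2]$ and exceeds $0.73$ at $y=2$. The subtracted constant is below $0.53$. So $s''>0$, and $s'(\pi)=0$ gives monotonicity.

\emph{Step 2: reduction to intervals.} This step is the majorization argument familiar from filter bank design \citep{AV2001}. Redefine $p_{J+1}=1-\sum_{j\le J}p_j\ge0$. The masses $m_j=\av{p_j}$ are $\frac12,\frac14,\dots,2^{-J},2^{-J}$. Put $t_j=\av{p_js}/m_j$. Partition $(0,\pi)$ into consecutive intervals of lengths $\pi m_j$, in order of decreasing $t_j$, and let $t_j'$ be the mean of $s$ on interval $j$.

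Since $s$ decreases, an even function with values in $[0,1]$ and given mass has the largest integral against $s$ when it is the indicator of an interval centered at zero. Summation by parts then gives $\sum_jm_jt_j^2\le\sum_jm_jt_jt_j'$. By the Cauchy--Schwarz inequality, $\sum_jm_jt_j^2\le\sum_jm_jt_j'^2$.

\emph{Step 3: the best order of the intervals.} Consider two adjacent intervals with union $[x,x+\ell]$. Let $G(t)$ be the integral over $[x,x+t]$ of $s$ minus its mean on the union. If the division point is $x+t$, their contribution to $\pi\sum_jm_jt_j'^2$ is a constant plus
$$
\frac{\ell\,G(t)^2}{t(\ell-t)} .
$$
Monotonicity of $s$ gives $G\ge0$. The function $G(t)-G(\ell-t)$ vanishes at $0$ and at $\ell/2$, and it is concave between them because $s$ is convex. It is therefore nonnegative there, so placing the shorter interval first never decreases the sum.

After finitely many such exchanges the partition consists of the first $J$ octaves and the interval $(0,2^{-J}\pi)$. Splitting the last interval into the remaining octaves can only increase the sum. Hence $\sum_jm_jt_j^2\le\sum_{j\ge1}2^j\av{\bm1_js}^2$. \qed

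\begin{thebibliography}{99}

\bibitem[Akkarakaran and Vaidyanathan(2001)]{AV2001}
Akkarakaran, S. and Vaidyanathan, P.~P. (2001). Filterbank optimization with convex objectives and the optimality of principal component forms. \emph{IEEE Transactions on Signal Processing} 49, 100--114.

\bibitem[Breuer and Major(1983)]{BreuerMajor1983}
Breuer, P. and Major, P. (1983). Central limit theorems for non-linear functionals of Gaussian fields. \emph{Journal of Multivariate Analysis} 13, 425--441.

\bibitem[Coeurjolly(2001)]{Coeurjolly2001}
Coeurjolly, J.-F. (2001). Estimating the parameters of a fractional Brownian motion by discrete variations of its sample paths. \emph{Statistical Inference for Stochastic Processes} 4, 199--227.

\bibitem[Cohen et~al.(2013)]{Cohen2013}
Cohen, S., Gamboa, F., Lacaux, C. and Loubes, J.-M. (2013). LAN property for some fractional type Brownian motion. \emph{ALEA} 10, 91--106.

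\bibitem[Daubechies(1992)]{Daubechies1992}
Daubechies, I. (1992). \emph{Ten Lectures on Wavelets}. SIAM, Philadelphia.

\bibitem[Eckart and Young(1936)]{EckartYoung1936}
Eckart, C. and Young, G. (1936). The approximation of one matrix by another of lower rank. \emph{Psychometrika} 1, 211--218.

\bibitem[Fa\"y et~al.(2009)]{Fay2009}
Fa\"y, G., Moulines, E., Roueff, F. and Taqqu, M.~S. (2009). Estimators of long-memory: Fourier versus wavelets. \emph{Journal of Econometrics} 151, 159--177.

\bibitem[Gill and Levit(1995)]{GillLevit1995}
Gill, R.~D. and Levit, B.~Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.

\bibitem[Kipnis and Landim(1999)]{KipnisLandim1999}
Kipnis, C. and Landim, C. (1999). \emph{Scaling Limits of Interacting Particle Systems}. Springer, Berlin.

\bibitem[Lakmini and Vidakovic(2026)]{LV2026}
Lakmini, V. and Vidakovic, B. (2026). LEAF: Calibrated and robust wavelet estimation of the Hurst exponent. arXiv:2611.28538.

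\bibitem[Moulines et~al.(2007)]{MRT2007}
Moulines, E., Roueff, F. and Taqqu, M.~S. (2007). On the spectral density of the wavelet coefficients of long-memory time series with application to the log-regression estimation of the memory parameter. \emph{Journal of Time Series Analysis} 28, 155--187.

\bibitem[Nualart(2006)]{Nualart2006}
Nualart, D. (2006). \emph{The Malliavin Calculus and Related Topics}, 2nd ed. Springer, Berlin.

\bibitem[Stein(1986)]{Stein1986}
Stein, C. (1986). \emph{Approximate Computation of Expectations}. Institute of Mathematical Statistics, Hayward.

\bibitem[Veitch and Abry(1999)]{VeitchAbry1999}
Veitch, D. and Abry, P. (1999). A wavelet-based joint estimator of the parameters of long-range dependence. \emph{IEEE Transactions on Information Theory} 45, 878--897.

\end{thebibliography}

\end{document}
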